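# Linear Programming Bounds That Are Easy to Compute and Hard to Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds in partially identified models are often estimated by regularizing the linear program (LP) that defines them. We determine, up to logarithmic factors, how many observations this approach can waste when the constraint matrix is known and $m$ moments are observed with Gaussian noise. We construct an explicit model whose bound is the value of a polynomial-size LP and can be estimated from $\mathrm{polylog}(m)$ observations. Yet every estimator that is the value of a polynomial-size LP, with the sample moments on its right-hand side, needs $m/\mathrm{polylog}(m)$ observations. This lower bound is unconditional. If learning parity with noise is subexponentially hard, the same gap holds for all polynomial-time estimators on a family of such models. The debiased penalty estimator of Voronin (2025) matches both lower bounds up to logarithmic factors. Conversely, with a known constraint matrix, multiplying the sample size by $m$ always brings a small LP within a constant factor of the original minimax risk.

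## 1 Introduction

A sharp lower bound on a partially identified parameter can often be written as

$$V=\min_{M\theta\ge c}p'\theta, \tag{1}$$

where some coefficients are moments of the data. Voronin (2025) estimates $V$ by penalizing violations of the estimated constraints and then dropping the penalty from the reported value. This *debiased penalty estimator* takes two LPs to compute. It is $\sqrt n$-consistent for any fixed LP with a nonempty and bounded feasible set.

The rate in $n$ cannot be improved. The computational advantage of LPs matters most in large problems, however, and there the question is how the required sample size grows with the number of moments $m$. Could a better penalty, or a better formulation of (1), use the data about as well as the best estimator?

Suppose that $M$ is known and the noise is Gaussian. If $p'\theta$ is point-identified throughout the model, the answer is yes: an affine estimator found by convex programming is nearly minimax (Donoho (1994), Juditsky and Nemirovski (2009)). We show that under partial identification the answer is no, by an exponential margin. In an explicit model with $\mathrm{poly}(m)$ constraints, a worst-case root mean squared error of $1/10$ requires the following sample sizes.

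| Estimator | Observations |
|---|---|
| Best estimator | $O(\log^{15}m)$ |
| Value of any polynomial-size LP with the data on its right-hand side | $\Omega(m/\log^{12}m)$ |
| Debiased penalty estimator | between $m/100$ and $O(m\log^{12}m)$ |

The second row is our main result, Theorem 1. It needs no complexity-theoretic assumption, and the LP need not resemble (1) or be correct at any population value. Theorem 2 reaches a similar conclusion for all polynomial-time procedures, assuming that learning parity with noise (LPN) is hard. On our examples the debiased penalty estimator is therefore exponentially worse than the best estimator. Under subexponential LPN, no polynomial-time method improves on it uniformly by more than logarithmic factors.

The loss comes from infeasibility of the sample LP. The bound is cheap to evaluate at moments compatible with the model, but the sample moments lie far outside that set. An estimator must extend the bound to such points. In our model an accurate extension exists, but no small LP represents one.

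The loss in our example is essentially the largest possible. Theorem 3 shows that, when $M$ is known, a small LP never needs more than $m$ times as many observations to come within a constant factor of the minimax risk. When $M$ is estimated, no polynomial factor suffices for polynomial-time estimators, again under LPN (Proposition 2).

### Relationship to literature

Inference for linear systems and LP values is developed by Fang et al. (2023), Voronin (2025), Goff and Mbakop (2025), Cox, Shi and Shimizu (2025), Bai et al. (2026) and Budanova and Mbakop (2026). Tractability is a recurring concern in this work. The uniformly valid procedure of Voronin (2025) may enumerate exponentially many bases, and that of Budanova and Mbakop (2026) solves nonconvex programs. We know of no earlier lower bound on the statistical cost of tractability in estimating an LP value.

Tradeoffs between time and data are known in other problems (Decatur, Goldreich and Ron (1999), Berthet and Rigollet (2013), Chandrasekaran and Jordan (2013)). Here the target is convex and computable in polynomial time, and the parameter space is a polytope.

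The closest technical work concerns the size of LP relaxations, beginning with Yannakakis (1991). Fawzi (2018) studies approximations of Gaussian width, and Brown-Cohen and Raghavendra (2019) treat random constraint satisfaction problems. The preprint arXiv:2612.35578 derives exponential lower bounds for linear and semidefinite formulations from bounded independence. Our Lemma 2 belongs to this line, and we claim no novelty for the principle that bounded independence defeats small LPs.

Lower bounds for relaxations do not answer our question, for two reasons. Our target must itself have a small LP. Also, an estimator, unlike a relaxation, need not be valid at any noiseless input. We meet the first requirement with LP decoding (Feldman, Wainwright and Karger (2005)). We handle the second with moment-matching priors (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Wu and Yang (2019)).

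Section 2 defines the models and estimators. Section 3 gives the example and the lower bounds, and Section 4 gives the converse. Proofs are in the Appendix.

### Notation

We write $[m]=\{1,\dots,m\}$, $a^+=\max\{a,0\}$, $\iota$ for the vector of ones and $\circ$ for the coordinatewise product. The norm $\|\cdot\|$ is Euclidean. The vector $\varepsilon$ is uniform on $\{\pm1\}^m$. A random sign vector is *$t$-wise independent* if any $t$ of its coordinates are independent and uniform.

## 2 Setup

**Assumption 1 (Known constraint matrix).** The nonempty polytope $\Theta\subseteq\mathbb R^d$, given by $q$ inequalities, the matrix $A\in\mathbb R^{m\times d}$ and the vector $p$ are known, and $p'\Theta\subseteq[0,1]$. The observations $W_1,\dots,W_n$ are i.i.d. $N(\mu,I_m)$, where $\mu\in\mathcal M\equiv A\Theta$.

The sharp lower bound is

$$V(\mu)=\min\{p'\theta:\theta\in\Theta,\ A\theta=\mu\}.$$

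This is (1) with $M$ known and with $\pm\mu$ as the estimated entries of $c$. The set $\mathcal M$ contains every mean with a nonempty identified set. Let $\hat\mu_n$ be the sample mean. The *risk* of an estimator $T$ is $\sup_{\mu\in\mathcal M}(\mathbb E_\mu[(T-V(\mu))^2])^{1/2}$, and $\mathcal R(n)$ is its infimum over all estimators.

### 2.1 Available estimators

**Definition 1 (LP estimators and tests).** An *LP function of size $S$* is a map

$$T(v)=\inf\{f'\xi: B\xi\ge b+Hv\}\in[-\infty,\infty],$$

where $B$ has $S$ rows. An *LP set of size $S$* is a set $Q=\{v:B\xi\ge b+Hv\text{ for some }\xi\}$. An *LP estimator* is $T(\hat\mu_n)$, and an *LP test* rejects when $\hat\mu_n\notin Q$. The coefficients are arbitrary real numbers that may depend on the model and on $n$.

The plug-in estimator is an LP estimator. So is the penalized value

$$\min_{\theta\in\Theta}\ p'\theta+w\|\hat\mu_n-A\theta\|_1. \tag{2}$$

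The class also contains versions of (2) with other convex polyhedral penalties, auxiliary variables or additional valid inequalities. It contains set expansion with a convex polyhedral criterion and a fixed radius.

The debiased penalty estimator $\hat V$ is the largest value of $p'\theta$ among the minimizers of (2). The minimum-violation estimator of Holmes (2011) evaluates $V$ at the Euclidean projection of $\hat\mu_n$ onto $\mathcal M$. Both use the solution of one program as an input to another, so they need not satisfy Definition 1. They belong to the next class.

**Definition 2 (Polynomial-time procedures).** A *polynomial-time* estimator or test is a randomized algorithm that receives a rational description of the model and the sample, and runs in time polynomial in its input length.

The sample is read to polynomially many bits. We suppress this rounding, whose effect below can be made exponentially small.

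## 3 Lower Bounds for Estimation and Inference

### 3.1 The model

In this section $m\ge1024$ is a power of four and $2\le k\le\sqrt m$.

Let $\mathcal X\subseteq\{\pm1\}^m$ be a group under $\circ$, that is, a binary linear code. A set $I\subseteq[m]$ is an *information set* if $x\mapsto x_I$ is a bijection from $\mathcal X$ to $\{\pm1\}^I$. In that case, for each $i$ there is $T(I,i)\subseteq I$ such that $x_i=\prod_{j\in T(I,i)}x_j$ on $\mathcal X$.

**Definition 3 ($k$-code).** The group $\mathcal X$ is a *$k$-code* if:

1. it has at most $2^k$ elements;
2. a uniform element of $\mathcal X$ is pairwise independent;
3. it comes with a list of at most $m$ information sets, and each coordinate lies in at most a fraction $2k/m$ of them.

Fix a $k$-code, set $\eta=1/(12k^2)$, and write $u=\sqrt m\,\mu$. The model restricts $u$ to the set $\mathcal U$ of vectors for which

$$|u_i|\le a+s_i\ \ (i\in[m]),\qquad a+2\iota's/m\le1,\qquad a\ge0,\quad s\ge0 \tag{3}$$

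has a solution $(a,s)$. This set contains the cube $[-1,1]^m$ and the ball $\{\|u\|_1\le m/2\}$.

We next define a small polytope containing $\mathcal X$. Let $\mathbb T\subseteq\mathbb R^3$ be given by the four inequalities $\varsigma'v\le1$, where $\varsigma\in\{\pm1\}^3$ has product $-1$. It contains every sign triple with product $+1$.

For each listed $I$ and each $i\notin I$, write $T(I,i)=\{j_1,\dots,j_r\}$. Pairwise independence gives $r\ge2$. With new variables $z_2,\dots,z_{r-1}$, impose

$$(z_{l-1},y_{j_l},z_l)\in\mathbb T\quad(l=2,\dots,r),\qquad\text{where } z_1\equiv y_{j_1},\ z_r\equiv y_i. \tag{4}$$

Together with $\pm y_i\le1$, these inequalities form a system $G_yy+G_zz\le\iota$. Let $P$ be its projection onto $y$. Setting the $z$ variables equal to partial products shows that $\mathcal X\subseteq P$.

The parameter is $\theta=(\tau,u,a,s,\omega)$, with $p'\theta=\tau$ and $A\theta=u/\sqrt m$. The set $\Theta$ is defined by (3) and

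$$\omega\ge0,\quad G_y'\omega=u/m,\quad G_z'\omega=0,\quad \iota'\omega\le1-\eta+\eta\tau,\quad 0\le\tau\le1. \tag{5}$$

It is bounded and has $O(km^2)$ constraints and variables.

**Lemma 1.** *In the model built from a $k$-code, $\mathcal M=\mathcal U/\sqrt m$. For $\mu\in\mathcal M$, the identified set for $\tau$ is $[V(\mu),1]$, and*

$$V(\mu)=\frac1\eta\Big(\max_{x\in\mathcal X}\frac{x'\mu}{\sqrt m}-1+\eta\Big)^+. \tag{6}$$

One may think of $u_i$ as the effect of a treatment in cell $i$, and of $\mathcal X$ as a class of assignment rules. Then $V$ is the rescaled gain of the best rule over a fixed cost.

The right side of (6) is defined on all of $\mathbb R^m$. Denote it by $T^*$. It is an LP function of size at most $2^k+1$.

**Proposition 1.** *In the model built from a $k$-code:*

*i) $T^*(\hat\mu_n)$ has risk at most $24k^{5/2}/\sqrt n$.*

*ii) If $w\ge24k^2/\sqrt m$, then $\hat V$ has risk at most $48k^2\sqrt{m/n}$.*

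*iii) Let $n\le m/100$ and $\mu=x/\sqrt m$ with $x\in\mathcal X$, so that $V(\mu)=1$. With probability at least $1-2e^{-m/40}$, $\hat V=0$ for every $w\ge0$.*

**Remark 1.** The bound is not weakly identified. By (6), at each $\mu\in\mathcal M$ the moment constraints have a Lagrange multiplier of norm at most $12k^2$, namely $0$ or some $x/(\eta\sqrt m)$. Since $M$ is fixed, the whole model also satisfies the $\delta$-condition of Voronin (2025) for some $\delta>0$ depending on the code.

### 3.2 LP estimators

Let $\ell=\log_2m$ and index the coordinates by the field $\mathbb F$ with $m$ elements. With $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the trace, define

$$\mathcal X_t=\big\{\big((-1)^{\mathrm{Tr}f(z)}\big)_{z\in\mathbb F}:\ f\text{ is a polynomial over }\mathbb F\text{ of degree less than }t\big\}.$$

This is the standard construction of $t$-wise independent signs.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $t\ge2\ell$ be even, with $k\equiv t\ell\le\sqrt m$. Then $\mathcal X_t$ is a $k$-code. In its model, if $n\le c_0m/k^4$, every LP test of size at most $e^t$ satisfies*

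$$\inf_{\mu:V(\mu)=1}\mathbb P_\mu[\text{reject}]\ \le\ 5\sup_{\mu:V(\mu)=0}\mathbb P_\mu[\text{reject}]+0.05, \tag{7}$$

*and every LP estimator of size at most $e^t$ satisfies*

$$\sup_{\mu\in\mathcal M}\mathbb P_\mu\big[|T(\hat\mu_n)-V(\mu)|\ge1/2\big]>1/7. \tag{8}$$

Taking $t=\ell^2$ gives the table in the Introduction, since $e^t$ then eventually exceeds every polynomial in $m$. Taking $t\approx m^\gamma$ for small $\gamma>0$ shows that LPs of size $\exp(m^\gamma)$ need $m^{1-4\gamma-o(1)}$ observations in a model where $m^{5\gamma+o(1)}$ suffice.

**Remark 2.** The theorem also limits inference. Suppose that an LP estimator of size at most $e^t-1$ is a lower confidence bound with coverage $0.95$ on $\mathcal M$. Apply (7) to the set $\{T\le0\}$. At some $\mu$ where $\tau=1$ is point-identified, the confidence bound is at most $0$, and hence uninformative, with probability at least $0.7$.

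**Remark 3.** The LP's coefficients may depend on independent randomization and on the residuals $W_i-\hat\mu_n$, for instance through an estimated variance. The residuals are independent of $\hat\mu_n$, and their law is free of $\mu$. One can therefore condition on them in (16) below and then average.

**Remark 4.** The result concerns growth in $m$, and our constants are very large. It does not conflict with fixed-dimensional asymptotics, and it makes no prediction for any particular application.

The proof rests on a comparison inequality.

**Lemma 2.** *Let $x\in\{\pm1\}^m$ be $t$-wise independent, with $t\ge2$ even. Let $F$ be a finite LP function of size $S$ that is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Then*

$$\mathbb E F(x)\le\mathbb E F(15t\,\varepsilon)+4m\Lambda Se^{-2t}.$$

Lemma 2 implies that a small LP test which accepts independent signs of amplitude much larger than $t$ also accepts most codewords. Such large signs lie outside the model, so validity does not directly force the test to accept them.

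This is why $\mathcal U$ contains an $\ell_1$ ball. The ball holds sparse vectors with large entries, all with $V=0$. Once noise is added, a suitable random sparse vector cannot be distinguished from a vector of large independent signs. A valid test must accept the sparse vectors, hence the large signs, and hence the codewords.

### 3.3 Polynomial-time procedures

Let $k=k_m$ be a power of two with $3\log_2m\le k\le\sqrt m$. Let $\Gamma\in\mathbb F_2^{m\times k}$ and $\gamma\in\mathbb F_2^k$ be uniform. Let $e$ have independent Bernoulli$(1/8)$ entries.

**Assumption 2 (LPN).** Every sequence of randomized circuits of size $\mathrm{poly}(m)$ has advantage $o(1)$ in distinguishing $(\Gamma,\Gamma\gamma+e)$ from $(\Gamma,\zeta)$, where $\zeta$ is uniform and independent of $\Gamma$.

The usual decisional LPN assumption (Blum et al. (1993)) gives Assumption 2 with $k_m$ of order $m^\beta$, for any $\beta\in(0,1/2)$. Its subexponential form asserts hardness for circuits of size $2^{k^\beta}$, with as many samples, for some $\beta\in(0,1)$. This gives Assumption 2 with $k_m$ of order $(\log m)^{2/\beta}$.

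**Theorem 2.** *Suppose Assumption 2 holds and $n_m\le m/(64\log m)$. For every polynomial-time test there is a sequence of $k_m$-codes in whose models*

$$\inf_{\mu:V(\mu)=1}\mathbb P_\mu[\text{reject}]\le\sup_{\mu:V(\mu)=0}\mathbb P_\mu[\text{reject}]+o(1).$$

*Consequently, for every polynomial-time estimator there is such a sequence on which its worst-case probability of an error of at least $1/2$ is at least $1/2-o(1)$.*

By Proposition 1, $O(k^5)$ observations suffice in all these models, and $\hat V$ succeeds with $O(mk^4)$. The sample size needed by $\hat V$ is thus within a factor $O(k^4\log m)$ of the best that is attainable in polynomial time on this family.

## 4 The Largest Possible Loss

**Theorem 3.** *Under Assumption 1, for every $n$ there is an LP estimator of size $q+O(m)$ whose risk with $mn$ observations is at most $9\mathcal R(n)$. The minimum-violation estimator, which needs no tuning, has risk at most $6\mathcal R(n)$ with $mn$ observations.*

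The proof is a modulus-of-continuity argument in the style of Donoho and Liu (1991).

In the model of Theorem 1, $9\mathcal R(n)\le0.15$ for some $n=O(k^5)$, whereas (8) forces a risk above $0.18$. The factor $m$ in Theorem 3 therefore cannot be reduced below order $m/k^9$ for LPs of size $e^t$. For polynomial-size LP estimators, the worst-case factor is $m$ up to powers of $\log m$.

Theorem 3 uses convexity of $\mathcal M$, which may fail when $M$ is estimated.

**Proposition 2.** *Suppose Assumption 2 holds. There is a family of bounded LPs of size $\mathrm{poly}(m)$, with $M$ and $c$ affine in $\mu\in\mathbb R^{m+k+1}$, for which the following hold over all feasible $\mu$ when $W_i\sim N(\mu,I)$.*

*i) $V\in\{0,1\}$, and some estimator equals $V$ with probability at least $1-me^{-n/8}$.*

*ii) For every polynomial-time estimator and every $n_m\le\mathrm{poly}(m)$, its worst-case probability over the family of an error of at least $1/2$ is at least $1/2-o(1)$.*

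The construction hides a certificate in coordinates too small to observe, adapting an idea of Decatur, Goldreich and Ron (1999). Unlike the models of Section 3, these LPs are badly conditioned.

## Appendix: Proofs

In A.1–A.5 we write $\sigma=\sqrt{m/n}$ and $U=\sqrt m\,\hat\mu_n=u+\sigma Z$, where $Z\sim N(0,I_m)$.

### A.1 Proof of Lemma 1

**Step 1.** Fix $x\in\mathcal X$ and $y\in P$, and put $e_i=1-x_iy_i\ge0$. Let $(b_1,b_2,b_3)$ be a sign triple with product one, and let $v\in\mathbb T$. The inequality with $\varsigma=(b_1,b_2,-b_3)$ reads

$$1-b_3v_3\le(1-b_1v_1)+(1-b_2v_2).$$

Apply this along the chain (4), using the partial products of $x$. For every listed $I$ and every $i$ we obtain

$$e_i\le\sum_{j\in I}e_j,\qquad\text{and hence}\qquad \|e\|_\infty\le\frac{2k}m\,\iota'e. \tag{9}$$

The first inequality is trivial for $i\in I$. The second follows by averaging over the list.

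**Step 2.** Let $u\in\mathcal U$ and $y\in P$ satisfy $u'y\ge(1-\eta)m$. We find $x\in\mathcal X$ with $u'x\ge u'y$.

By (3), $\|u\|_1\le am+\iota's\le m-\iota's$. Since $u'y\le\|u\|_1$, this gives $\iota's\le\eta m$. Then $u'y\le\|y\|_1+\eta m$, so $\sum_i(1-|y_i|)\le2\eta m$. By averaging, some listed $I$ has

$$\sum_{j\in I}(1-|y_j|)\le4k\eta.$$

Let $x$ be a codeword that agrees in sign with $y$ on $I$. By (9), $\|e\|_\infty\le4k\eta$. Since $x_i-y_i=x_ie_i$,

$$u'x\ge u'y-\|e\|_\infty\|u\|_1\ge(1-\eta-4k\eta)m.$$

Because $x_iu_i\le1+s_i$, it follows that

$$\sum_i(1-x_iu_i)^+\le m-u'x+\iota's\le6k\eta m.$$

The second inequality in (9) now yields

$$u'x-u'y=\sum_ie_ix_iu_i\ \ge\ \iota'e-6k\eta m\|e\|_\infty\ \ge\ (1-12k^2\eta)\,\iota'e=0.$$

**Step 3.** Let $h(u)=\max_{y\in P}u'y/m$. By LP duality, $h(u)$ is the minimum of $\iota'\omega$ under the first three constraints in (5). On $\mathcal U$ we have $h(u)\le\|u\|_1/m\le1$. So every $u\in\mathcal U$ is feasible, and $\tau$ ranges over $[\eta^{-1}(h(u)-1+\eta)^+,1]$.

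Since $\mathcal X\subseteq P$, we have $h(u)\ge\max_{x\in\mathcal X}u'x/m$. Step 2 gives equality whenever $h(u)\ge1-\eta$. This proves (6). ∎

### A.2 Proof of Proposition 1

**Part i).** By (6), the error is at most $\max_x|N_x|/(\eta\sqrt n)$, where each $N_x=x'Z/\sqrt m$ is standard normal. Since $\mathbb Ee^{N_x^2/4}=\sqrt2$, Jensen's inequality gives

$$\mathbb E\max_xN_x^2\le4\log(2^k\sqrt2)\le4k.$$

**Part ii).** By (6), $V$ is $L$-Lipschitz for $\|\cdot\|_1$ on $\mathcal M$, where $L=1/(\eta\sqrt m)\le w/2$. Let $\hat\theta$ be any minimizer of (2), and put $\tilde\mu=A\hat\theta$. Then $p'\hat\theta=V(\tilde\mu)$.

Let $D=\|\hat\mu_n-\mu\|_1$ and $\tilde D=\|\hat\mu_n-\tilde\mu\|_1$. Optimality gives

$$w\tilde D\le wD+V(\mu)-V(\tilde\mu)\le wD+L(D+\tilde D),$$

so $\tilde D\le3D$. Hence $|\hat V-V(\mu)|\le4LD$. The claim follows from $\mathbb ED^2\le m^2/n$.

**Part iii).** Here $\sigma\ge10$, so both $\mathbb P[|U_i|<1]$ and $|\mathbb E\,\mathrm{sgn}\,U_i|$ are at most $0.08$. By Hoeffding's inequality, the event

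$$\#\{i:|U_i|\ge1\}\ge0.8m,\qquad \max_{\tilde x\in\mathcal X}\tilde x'\mathrm{sgn}(U)\le m/2$$

fails with probability at most $e^{-0.028m}+2^ke^{-0.088m}\le2e^{-m/40}$. Work on this event.

Let $u^\circ\in\mathcal U$ be the truncation of $U$ to the cube. Then $\|U-u^\circ\|_1\le\|U\|_1-0.8m$.

Now take any $v\in\mathcal U$ with $V(v/\sqrt m)>0$. Some $\tilde x\in\mathcal X$ has $v'\tilde x>(1-\eta)m$. As in Step 2 above, the vector $s$ associated with $v$ satisfies $\iota's\le\eta m$. Thus

$$\|v-\tilde x\|_1\le m-v'\tilde x+2\iota's\le3\eta m\le m/4,$$

and

$$\|U-v\|_1\ge\|U\|_1-v'\mathrm{sgn}(U)\ge\|U\|_1-0.75m.$$

Every point with a positive bound is therefore farther from $U$ than $u^\circ$ is. In particular, the bound at $u^\circ$ is zero. Hence every minimizer of (2) has $\tau=0$. ∎

### A.3 Proof of Lemma 2

**Step 1: Factorization.** We use the factorization of Yannakakis (1991). Represent $F$ as in Definition 1. For each $v$ choose a primal optimum $\xi(v)$. For each $x$ in the support choose a dual optimum $\lambda(x)\ge0$, so that $B'\lambda(x)=f$ and $F(x)=\lambda(x)'(b+Hx)$.

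Put $y(x)=H'\lambda(x)$ and $s(v)=B\xi(v)-b-Hv\ge0$. Then

$$\Delta(x,v)\equiv F(v)-F(x)-y(x)'(v-x)=\sum_{j=1}^S\lambda_j(x)s_j(v)\ge0. \tag{10}$$

Thus $y(x)$ is a subgradient of $F$, and $\|y(x)\|_1\le\Lambda$. With $\kappa=15t$, it follows that

$$\Delta(x,\kappa\varepsilon)\le2\Lambda(1+\kappa)\le\bar\Delta\equiv4\Lambda\kappa.$$

**Step 2: An identity.** Take $x$ and $\varepsilon$ independent. Using $\mathbb Ex=\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon'=I_m$, we have

$$\mathbb E\Delta(x,\kappa\varepsilon)=\mathbb EF(\kappa\varepsilon)-\mathbb EF(x)+\mathbb E\,y(x)'x,\qquad \mathbb E\Big[\frac{x'\varepsilon}\kappa\Delta(x,\kappa\varepsilon)\Big]=-\mathbb E\,y(x)'x.$$

Adding these equations and using (10),

$$\mathbb EF(\kappa\varepsilon)-\mathbb EF(x)=\sum_{j=1}^S\mathbb E_\varepsilon\Big[s_j(\kappa\varepsilon)\,\mathbb E_x\big[\lambda_j(x)(1+x'\varepsilon/\kappa)\big]\Big]. \tag{11}$$

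The signed weight $1+x'\varepsilon/\kappa$ is a degree-one version of the pseudocalibration used by Brown-Cohen and Raghavendra (2019).

**Step 3: Each term is almost nonnegative.** Note that $|x'\varepsilon|\le m$. By (10), $s_j(\kappa\varepsilon)\max_x\lambda_j(x)\le\bar\Delta$.

If $\mathbb E\lambda_j\le e^{-2t}\max_x\lambda_j(x)$, these two facts show that the $j$th term of (11) is at least $-e^{-2t}\bar\Delta m/\kappa$.

Otherwise, let $\bar x_j=\mathbb E[\lambda_jx]/\mathbb E\lambda_j$. For any unit vector $a$, Jensen's inequality and $t$-wise independence give

$$(a'\bar x_j)^t\le\frac{\mathbb E[\lambda_j(a'x)^t]}{\mathbb E\lambda_j}\le e^{2t}\,\mathbb E(a'\varepsilon)^t\le e^{2t}t^{t/2}.$$

Hence $\|\bar x_j\|^2\le e^4t$. By Hoeffding's inequality,

$$\mathbb P[\bar x_j'\varepsilon<-\kappa]\le\exp\big(-\kappa^2/(2e^4t)\big)\le e^{-2t}.$$

The $j$th integrand in (11) equals $s_j(\kappa\varepsilon)\,\mathbb E[\lambda_j]\,(1+\bar x_j'\varepsilon/\kappa)$. It is nonnegative off this event and at least $-\bar\Delta m/\kappa$ on it.

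In both cases the $j$th term is at least $-4m\Lambda e^{-2t}$. Summing over $j$ proves the lemma. ∎

### A.4 Proof of Theorem 1

We need two further lemmas. The first uses the theorem of Latała and Oleszkiewicz (1994): if $Y$ is the norm of a sum of fixed vectors with independent uniform signs, then $\mathbb EY^2\le2(\mathbb EY)^2$. It applies to seminorms by passing to a quotient.

**Lemma 3.** *Let $x$ be as in Lemma 2, and let $Q$ be an LP set of size $S$ with $4m^2(2S+1)\le e^{2t}$. Let $R>0$ and $r\in[R,\infty)^m$. If $\mathbb P[r\circ\varepsilon\notin Q]\le1/5$, then $\mathbb P[x\notin Q]\le(150t+1)/R$.*

*Proof.* The set $D=Q\cap(-Q)$ is closed, convex and symmetric, and $\mathbb P[r\circ\varepsilon\in D]\ge3/5$. This probability exceeds $1/2$. So for each $i$, $D$ contains two points of the form $r\circ\varepsilon$ that differ only in coordinate $i$. By symmetry and convexity, it contains $r_i$ times the $i$th unit vector.

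The gauge $F(v)=\inf\{\rho>0:v\in\rho D\}$ is therefore a seminorm, with $D=\{F\le1\}$ and $F(v)\le(m/R)\|v\|_\infty$. It is an LP function of size $2S+1$:

$$F(v)=\inf\{\rho:\ \rho\ge0,\ B\xi\ge\rho b+Hv,\ B\tilde\xi\ge\rho b-Hv\}.$$

Allowing $\rho=0$ does not change the infimum. Indeed, $0\in Q$ gives some $\xi_0$ with $B\xi_0\ge b$, and adding $\rho\xi_0$ turns a solution at $0$ into a solution at any $\rho>0$.

Let $Y=F(r\circ\varepsilon)$. By Cauchy–Schwarz,

$$\mathbb EY\le1+(\mathbb EY^2)^{1/2}\,\mathbb P[Y>1]^{1/2}\le1+\sqrt{4/5}\;\mathbb EY,$$

so $\mathbb EY\le10$. The map $r\mapsto\mathbb EF(r\circ\varepsilon)$ is convex and even in each coordinate, and hence nondecreasing in each $|r_i|$. It follows that $\mathbb EF(\varepsilon)\le10/R$.

Lemma 2 with $\Lambda=m/R$ gives $\mathbb EF(x)\le(150t+1)/R$. Finally, $\mathbb P[x\notin Q]\le\mathbb P[F(x)>1]\le\mathbb EF(x)$. ∎

**Lemma 4.** *Let $R\ge1$, let $J\ge1$ be an integer, and put $K=2000J^2R^2$. There are symmetric distributions $\nu_0,\nu_1$ on $[-K,K]$ such that*

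$$\int|u|\,d\nu_0\le10^{-3},\qquad \nu_1(|u|\ge R)=1, \tag{12}$$

*and, for every $\sigma\ge2K$,*

$$d_{\rm TV}\big(\nu_0*N(0,\sigma^2),\ \nu_1*N(0,\sigma^2)\big)\le4^{-J}. \tag{13}$$

*Proof.* Let $\mathrm T_J$ be the Chebyshev polynomial, and set

$$g(s)=\mathrm T_J\Big(\frac{K^2+R^2-2s}{K^2-R^2}\Big).$$

There are points $R^2=s_0<\dots<s_J=K^2$ with $g(s_i)=(-1)^i$. By Lagrange interpolation, $f(0)=\sum_iw_if(s_i)$ for every polynomial $f$ of degree at most $J$, where $w_i=\prod_{l\ne i}s_l/(s_l-s_i)$ has sign $(-1)^i$. Taking $f=1$ and $f=g$ gives

$$\sum_iw_i=1,\qquad\sum_i|w_i|=g(0)=\cosh\big(2J\operatorname{artanh}(R/K)\big).$$

The negative weights thus have total mass

$$N=\sinh^2\big(J\operatorname{artanh}(R/K)\big)\le2J^2R^2/K^2,$$

where the inequality uses $JR/K\le1/2000$.

Let $\nu_0$ and $\nu_1$ be the symmetric distributions under which $u^2$ has the respective laws

$$\frac{\delta_0+\sum_{w_i<0}|w_i|\delta_{s_i}}{1+N},\qquad\frac{\sum_{w_i>0}w_i\delta_{s_i}}{1+N}.$$

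Their moments agree through order $2J$. Also, (12) holds because $KN\le10^{-3}$.

Let $d_l$ be the difference between their $l$th moments, divided by $\sigma^l$. Then $|d_l|\le2\cdot2^{-l}$. The Gaussian likelihood ratio has the expansion $e^{az-a^2/2}=\sum_la^lH_l(z)/l!$, where the Hermite polynomials are orthogonal with $\mathbb EH_l^2=l!$. By Cauchy–Schwarz, the distance in (13) is at most

$$\frac12\Big(\sum_{l>2J}\frac{d_l^2}{l!}\Big)^{1/2}\le4^{-J}.\qquad∎$$

We turn to the theorem.

**Step 1: The code.** A uniform polynomial of degree less than $t$ has independent uniform values at any $t$ points. The map from polynomials to $\mathcal X_t$ is a surjective homomorphism. Hence a uniform $x\in\mathcal X_t$ is $t$-wise independent, and $|\mathcal X_t|\le m^t=2^k$.

Gaussian elimination yields an information set $I$ with $|I|\le k$. The code is invariant under translations of $\mathbb F$, so the $m$ translates of $I$ are information sets. Each coordinate lies in $|I|$ of them. Thus $\mathcal X_t$ is a $k$-code.

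**Step 2: From codewords to large signs.** Take $R=10^4t$ and $J=\ell$ in Lemma 4, so that $K=2\cdot10^{11}k^2$. With $c_0=10^{-24}$, the condition on $n$ implies $\sigma\ge2K$.

Let $Q$ be an LP set of size $S\le2e^t$, expressed in terms of $U$. Since $t\ge2\ell$ and $m\ge1024$, we have $e^t\ge20m^2$. Lemma 3 therefore applies to every translate of $Q$.

Draw $x$ uniformly from $\mathcal X_t$, $u^0$ from $\nu_0^{\otimes m}$ and $u^1$ from $\nu_1^{\otimes m}$, independently of each other and of $Z$. Write $u^1=r\circ\varepsilon$, where $r\ge R\iota$ is independent of $\varepsilon$. Let

$$\pi(r,Z)=\mathbb P_\varepsilon[r\circ\varepsilon\notin Q-\sigma Z].$$

When $\pi\le1/5$, Lemma 3 gives $\mathbb P_x[x\notin Q-\sigma Z]\le0.016$. By Markov's inequality,

$$\mathbb P[x+\sigma Z\notin Q]\le\mathbb P[\pi>1/5]+0.016\le5\,\mathbb P[u^1+\sigma Z\notin Q]+0.016. \tag{14}$$

**Step 3: From large signs to the model.** Summing (13) over the coordinates gives

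$$\mathbb P[u^1+\sigma Z\notin Q]\le\mathbb P[u^0+\sigma Z\notin Q]+1/m. \tag{15}$$

Together, (14) and (15) yield

$$\mathbb P[x+\sigma Z\notin Q]\le5\,\mathbb P[u^0+\sigma Z\notin Q]+0.03. \tag{16}$$

Every codeword has $V=1$. By (12) and Markov's inequality, $\|u^0\|_1\le m/2$ with probability at least $0.998$. On that event $u^0\in\mathcal U$, and (6) gives $V=0$. Hence (16) implies (7).

**Step 4: Estimators.** If $T$ has size at most $e^t$, then $\{T\le1/2\}$ is an LP set of size at most $2e^t$. Let $\alpha$ be the left side of (8). Applying (7) to this set gives $1-\alpha\le5\alpha+0.05$, so $\alpha>1/7$. ∎

### A.5 Proof of Theorem 2

**Step 1: The code.** Split the rows of $\Gamma$ into $m/(2k)$ blocks of size $2k$. Call $\Gamma$ *good* if each block has rank $k$ and the rows are nonzero and distinct. A given block is rank-deficient with probability at most $2^{-k}$. By a union bound, $\Gamma$ is good with probability at least $1-2m^22^{-k}\ge1-2/m$.

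For good $\Gamma$, the set $\mathcal X=\{(-1)^{\Gamma\gamma}:\gamma\in\mathbb F_2^k\}$ is a $k$-code, with one information set from each block. Its model can be built from $\Gamma$ in polynomial time.

**Step 2: Simulating a sample.** We convert bits to Gaussians, in the spirit of Ma and Wu (2015). Given a challenge $(\Gamma,\zeta)$, draw independent $\rho_i$ distributed as $|N(1,\sigma^2)|$. Then draw independent signs $\chi_i$ with conditional means $\min\{1,\tfrac43\tanh(\rho_i/\sigma^2)\}$. Set

$$U_i=\rho_i\chi_i(-1)^{\zeta_i}.$$

Adding independent Gaussian residuals to $U/\sqrt m$ produces a full sample.

If $Y\sim N(x_i,\sigma^2)$ with $x_i=\pm1$, then $|Y|$ has the law of $\rho_i$, and

$$\mathbb E\big[\mathrm{sgn}\,Y\bigm||Y|\big]=x_i\tanh(|Y|/\sigma^2).$$

Suppose that $\zeta=\Gamma\gamma+e$, and put $x=(-1)^{\Gamma\gamma}$. Given $(\Gamma,\gamma)$, the sign $(-1)^{\zeta_i}$ has mean $\tfrac34x_i$. So $\mathrm{sgn}\,U_i$ has the correct conditional law whenever $\rho_i\le\sigma^2/2$. Since $\sigma^2\ge64\log m$,

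$$\mathbb P[\rho_i>\sigma^2/2]\le2e^{-\sigma^2/32}\le2/m^2.$$

The law of $U$ is thus within total variation $2/m$ of $N(x,\sigma^2I_m)$, at which $V=1$.

Suppose instead that $\zeta$ is uniform. Then $U$ has exactly the law of $\varepsilon+\sigma Z$, independently of $\Gamma$. We have $\varepsilon\in\mathcal U$. By Hoeffding's inequality, $\max_xx'\varepsilon\le m/2$ except with probability $2^ke^{-m/8}=o(1)$. On that event $V=0$.

**Step 3: The reduction.** For good $\Gamma$, run the test on the simulated sample and output its decision. Otherwise output $0$.

Let $D(\Gamma)$ be the test's smallest rejection probability on $\{V=1\}$ minus its largest on $\{V=0\}$. By Step 2, the advantage of this procedure is at least

$$\mathbb E\big[D(\Gamma)\mathbf 1\{\Gamma\text{ good}\}\big]-o(1).$$

By Assumption 2, some good $\Gamma$ has $D(\Gamma)\le o(1)$. For an estimator $T$, apply this conclusion to the test that rejects when $T>1/2$. ∎

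### A.6 Proof of Theorem 3

Take an estimator $T$ based on $n$ observations with risk $r<\infty$. Let $\mu,\tilde\mu\in\mathcal M$ satisfy $\|\mu-\tilde\mu\|\le n^{-1/2}$. Under $\mu$, the likelihood ratio has second moment $\exp(n\|\mu-\tilde\mu\|^2)\le e$. Therefore

$$|V(\mu)-V(\tilde\mu)|\le\mathbb E_{\tilde\mu}|T-V(\mu)|+\mathbb E_{\tilde\mu}|T-V(\tilde\mu)|\le(\sqrt e+1)r\le3r.$$

Take the infimum over $T$, and from now on write $r=\mathcal R(n)$. Since $\mathcal M$ is convex, any segment in it can be divided into steps of length at most $n^{-1/2}$. This gives

$$|V(\mu)-V(\tilde\mu)|\le3r\big(1+\sqrt n\,\|\mu-\tilde\mu\|\big)\qquad\text{for all }\mu,\tilde\mu\in\mathcal M. \tag{17}$$

With $mn$ observations, $\mathbb E\|\hat\mu_{mn}-\mu\|^2=1/n$. Projection onto $\mathcal M$ does not increase the distance to $\mu$. So (17) bounds the risk of the minimum-violation estimator by $6r$.

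By Theorem 1.1 of Ben-Tal and Nemirovski (2001), there is an LP function $N$ of size $O(m)$ with $\|v\|\le N(v)\le2\|v\|$ on $\mathbb R^m$. Define

$$\tilde T(v)=\min_{\theta\in\Theta}\ p'\theta+3r\sqrt n\,N(v-A\theta).$$

This is an LP function of size $q+O(m)$. Evaluating the objective at an optimizer for $\mu$ gives

$$\tilde T(v)\le V(\mu)+6r\sqrt n\,\|v-\mu\|.$$

In the other direction, $p'\theta\ge V(A\theta)$, (17) and the triangle inequality give

$$\tilde T(v)\ge V(\mu)-3r-3r\sqrt n\,\|v-\mu\|.$$

The risk of $\tilde T(\hat\mu_{mn})$ is thus at most $3r+6r=9r$. ∎

### A.7 Proof of Proposition 2

Index the family by matrices $\Gamma$ for which every vector $\Gamma\gamma+\iota\in\mathbb F_2^m$ has more than $3m/8$ ones. A uniform $\Gamma$ qualifies with probability at least $1-2^ke^{-m/32}$.

Write $\mu=(\zeta,\,2^{-m}\gamma,\,2^{-m}\tau)$ and $\bar\mu=(\zeta,\gamma,\tau)$. All LP variables lie in $[0,1]$. Impose

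$$v=\bar\mu,\qquad \bar\mu_jv_j=v_j\quad\text{for every }j.$$

These constraints are linear in $v$, have coefficients affine in $\mu$, and force $v$ to be binary.

Take a polynomial-size NAND circuit that checks whether $\zeta+\Gamma\gamma+\tau\iota$ has at most $3m/16$ ones. For a gate with inputs $v_1,v_2$ and output $z$, impose

$$z\ge1-v_1,\qquad z\ge1-v_2,\qquad z\le2-v_1-v_2.$$

Require the circuit's output to be one. Minimize the last coordinate of $v$, so that $V=\tau$ at every feasible $\mu$.

**Part i).** By the choice of $\Gamma$, no $\zeta$ is feasible with both values of $\tau$. Thus $\zeta$ determines $V$. Thresholding the first $m$ sample means at $1/2$ recovers $\zeta$ with probability at least $1-me^{-n/8}$.

**Part ii).** Given a challenge $(\Gamma,\zeta_0)$, draw a uniform bit $\tau$ and put $\zeta=\zeta_0+\tau\iota$. Run the estimator on a sample with mean $(\zeta,0,0)$, and output one if $|T-\tau|<1/2$.

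If $\zeta_0$ is uniform, the sample is independent of $\tau$. The output is then one with probability at most $1/2$.

If $\zeta_0=\Gamma\gamma+e$, the corresponding $\mu$ is feasible with probability $1-o(1)$. The simulated sample is within total variation $2^{-m}\sqrt{n(k+1)}=o(1)$ of a sample from this $\mu$. By Assumption 2, the estimator's average success probability is therefore at most $1/2+o(1)$. ∎
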